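# A Short Proof of Global Convergence of the Policy Gradient Flow in a Linear Quadratic Gaussian Case Study

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The linear quadratic Gaussian (LQG) cost is not coercive, so cost descent alone does not keep direct policy search away from infinity or from the stability boundary. Keivan, Seiler, Dullerud and Hu overcame this obstacle for one specific first-order plant, with the input gain of the controller fixed to one. By constructing an invariant region with six boundary pieces, they showed that the policy gradient flow converges to the optimal controller from every stabilizing policy. We give a short, self-contained proof of their theorem. Completing squares writes the optimality gap as a convex function divided by an affine one, which forces the distance to the optimum to decrease along the flow. Two one-line differential inequalities then exclude a loss of stability in finite time. For the same example, the argument also gives exponential convergence, at a rate that depends on the initial distance to the optimum.**

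## I. Introduction

Global convergence proofs for direct policy search on state-feedback problems, such as the linear quadratic regulator (LQR), usually start from the compactness of the sublevel sets of the cost [1], [2]. For linear quadratic Gaussian (LQG) control this property fails, and suboptimal stationary points can occur as well [3]. Much is now known about the LQG landscape. Stationary points given by minimal controllers are globally optimal [3], and so are all full-order local minima [4]. These facts do not determine whether a gradient trajectory remains stabilizing. The danger is real: for LQR with a singular initial covariance, the gradient flow can reach the stability boundary in finite time [5].

Keivan, Seiler, Dullerud and Hu [6] settled the question for a single-input single-output (SISO) example from [3]. With the input gain of the controller fixed to one, they proved that the gradient flow stays feasible and converges to the optimum from any feasible policy. Theirs is the only earlier proof that we know of. It classifies the stationary points by solving a quartic, and encloses the initial policy in a region bounded by five segments and a circular arc. It then checks the direction of the flow on each piece and concludes with the theorems of Nagumo and LaSalle. The calculations for four of the six pieces are deferred to a separate report.

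This paper proves the same theorem from two short lemmas, with all calculations included. The first gives optimality, boundedness of trajectories and an exponential rate, all from one sum-of-squares identity. The second keeps the flow feasible. No piecewise region, classification of stationary points or invariance principle is needed.

The general tools are classical. A convex function divided by a positive affine function is pseudoconvex [7], and the distance to a minimizer is a standard Lyapunov function for quasiconvex gradient systems [8]. The estimate in our first lemma is a restricted secant inequality [9], and related inner-product conditions have been used for $\mathcal H_2$ controller tuning [10] and system identification [11]. Our contribution is to find this structure in the example of [6] and to combine it with a short argument at the boundary.

## II. Background and Problem Formulation

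### A. Background: LQG as Policy Optimization

Consider the plant and the full-order controller

$$
\begin{aligned}
\dot x&=Ax+Bu+w, & y&=Cx+v,\\
\dot\xi&=A_K\xi+B_Ky, & u&=C_K\xi,
\end{aligned}
$$

where $w$ and $v$ are independent white Gaussian noises with intensities $W$ and $V$. The LQG cost $J$ is the long-run average of $\mathbb E[x^\top Qx+u^\top Ru]$. A policy is feasible when

$$
A_{cl}=\begin{bmatrix}A&BC_K\\B_KC&A_K\end{bmatrix}
$$

is Hurwitz. Its cost is then determined by the stationary covariance $X$ of $(x,\xi)$ through

$$
\begin{gathered}
A_{cl}X+XA_{cl}^\top+\operatorname{diag}(W,B_KVB_K^\top)=0,\\
J=\operatorname{tr}\big(\operatorname{diag}(Q,C_K^\top RC_K)\,X\big).
\end{gathered}\tag{1}
$$

### B. Problem Statement: The Case Study of [6]

As in [6], take $A=-1$ and $B=C=Q=R=W=V=1$, and fix $B_K=1$. The policy is $K=(a,c):=(A_K,C_K)\in\mathbb R^2$. The characteristic polynomial of $A_{cl}$ is $s^2+ps+q$, where

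$$
p:=1-a,\qquad q:=-a-c.
$$

The feasible set is therefore the open convex set

$$
\mathcal K=\{(a,c):p>0,\ q>0\}.
$$

The Lyapunov equation in (1) has the solution

$$
X=\frac1{2pq}\begin{bmatrix}q+a^2+c^2&c-a\\c-a&q+2\end{bmatrix},
$$

and $J=X_{11}+c^2X_{22}$. Hence

$$
2pJ=1+c^2+\frac{a^2+3c^2}{q},\tag{2}
$$

which is a rearrangement of [6, Eq. (11)]. Since $a=-c-q$ and $p=1+c+q$, we can also write

$$
2pJ=p+c+c^2+\frac{4c^2}{q}.\tag{3}
$$

In particular, $J(a,0)=1/2$ for all $a<0$. A sublevel set can thus both extend to infinity and approach the boundary point $(0,0)$. These are the two obstacles identified in [6].

We study the gradient flow

$$
\dot K(t)=-\nabla J(K(t)),\qquad K(0)=K_0\in\mathcal K.\tag{4}
$$

Gradients, inner products and norms are always the Euclidean ones in $(a,c)$. The symbols $p$ and $q$ are only abbreviations.

## III. Optimization Landscape

In this section we show that the negative gradient always has a component toward

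$$
K^*=(a^*,c^*):=(1-2\sqrt2,\ 2\sqrt2-3).
$$

This is the classical LQG controller. Indeed, both Riccati equations read $S^2+2S-1=0$, and their positive root gives the pole $-1-2S=a^*$ and the residue $-S^2=c^*$. At $K^*$, the functions $p$ and $q$ take the values $p^*=2\sqrt2$ and $q^*=2$.

**Lemma 1 (Secant inequality):** The policy $K^*$ is the unique minimizer of $J$ on $\mathcal K$. For every bounded set $\mathcal B\subset\mathcal K$, there is $\mu>0$ such that

$$
\langle\nabla J(K),K-K^*\rangle\ge\mu\|K-K^*\|^2\qquad\text{for all }K\in\mathcal B.\tag{5}
$$

In particular, the left side is nonnegative on all of $\mathcal K$.

*Proof:* Define on $\mathcal K$ the function

$$
G:=(c-c^*)^2+\frac{(2c-c^*q)^2}{q}.
$$

Expanding, and using $-6c^*=1+(c^*)^2$ and $p=1+c+q$, we get

$$
\begin{aligned}
G&=c^2+\frac{4c^2}{q}-6c^*c+(c^*)^2(1+q)\\
&=c+c^2+\frac{4c^2}{q}+(c^*)^2p.
\end{aligned}
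$$

Comparison with (3) gives

$$
J=\frac{1-(c^*)^2}{2}+\frac{G}{2p}.\tag{6}
$$

The affine functions $c-c^*$ and $2c-c^*q$ vanish together exactly when $c=c^*$ and $q=2$, that is, at $K^*$. So $K^*$ is the unique minimizer.

The function $z^2/q=\max_{\lambda\in\mathbb R}(2\lambda z-\lambda^2q)$ is jointly convex in $(z,q)$ for $q>0$. Hence $G$ is convex, and $G(K^*)=0$ implies $\langle\nabla G,K-K^*\rangle\ge G$. Since $p$ is affine, $\langle\nabla p,K-K^*\rangle=p-p^*$. Differentiating (6) now yields

$$
\langle\nabla J,K-K^*\rangle\ \ge\ \frac{G}{2p}-\frac{(p-p^*)G}{2p^2}\ =\ \frac{p^*G}{2p^2}.
$$

Choose $M\ge1$ such that $p,q\le M$ on $\mathcal B$. On $\mathcal B$, the last expression is at least

$$
\frac{p^*}{2M^3}\Big[(c-c^*)^2+(2c-c^*q)^2\Big].
$$

This is a positive definite quadratic form in $K-K^*$, which proves (5). ■

Only upper bounds on $p$ and $q$ enter the constant $\mu$. The set $\mathcal B$ may therefore come arbitrarily close to the stability boundary.

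## IV. Global Convergence of Gradient Flow

Lemma 1 drives the flow toward $K^*$ for as long as the flow exists. The remaining task is to exclude a collision with the boundary in finite time, and the next lemma supplies the two inequalities needed for this. Part (ii) extends to all feasible policies with $a\ge0$ a sign condition that [6] uses on one segment.

**Lemma 2 (Two differential inequalities):** Along any solution of (4) in $\mathcal K$:

(i) $\dot a\le-a/(2p^2)$;

(ii) $\dot q\ge0$ whenever $a\ge0$.

*Proof:* Differentiating (3) with respect to $a$ and $c$ gives

$$
2p\frac{\partial J}{\partial a}=2J-1+\frac{4c^2}{q^2},\qquad
2p\frac{\partial J}{\partial c}=1+2c+\frac{8c}{q}+\frac{4c^2}{q^2}.\tag{7}
$$

By (2), we have $2J\ge(1+c^2)/p$. Part (i) follows from

$$
2p\,\dot a\ \le\ 1-2J\ \le\ 1-\frac1p\ =\ -\frac ap.
$$

For (ii), note that $\dot q=\partial J/\partial a+\partial J/\partial c$, and that $a\ge0$ implies $c<0$ and $p\le1$. Adding the two identities in (7) and using $c+q=-a$, we obtain

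$$
2p\,\dot q\ =\ 2J+2c-\frac{8ac}{q^2}\ \ge\ 1+c^2+2c\ =\ (1+c)^2\ \ge\ 0.
$$

This proves (ii). ■

We can now prove [6, Theorem 1], together with a rate.

**Theorem 1:** Consider the example of Section II-B. For every $K_0\in\mathcal K$, the solution of (4) exists and lies in $\mathcal K$ for all $t\ge0$, and it converges to the unique global minimizer $K^*=(1-2\sqrt2,\,2\sqrt2-3)$. Moreover,

$$
\|K(t)-K^*\|\le e^{-\mu t}\|K_0-K^*\|,\tag{8}
$$

where $\mu>0$ depends only on $\|K_0-K^*\|$.

*Proof:* Since $J$ is smooth on the open set $\mathcal K$, the flow has a unique maximal solution $K:[0,T)\to\mathcal K$. By Lemma 1,

$$
\frac{d}{dt}\|K-K^*\|^2=-2\langle\nabla J(K),K-K^*\rangle\le0.
$$

The solution thus remains in the bounded set

$$
\mathcal B=\{K\in\mathcal K:\|K-K^*\|\le\|K_0-K^*\|\}.
$$

On this set, (5) bounds the same derivative above by $-2\mu\|K-K^*\|^2$. This gives (8) on $[0,T)$, so it suffices to show that $T=\infty$.

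Suppose that $T<\infty$. Along the flow, $J\le J_0:=J(K_0)$, so (2) gives

$$
p\ge\frac1{2J_0},\qquad a^2\le2J_0\,pq.\tag{9}
$$

A maximal solution with finite lifetime eventually stays outside each compact subset of the domain [12, Ch. II, Theorem 3.1]. Our solution is bounded and $p$ is bounded away from zero, so this forces $q(t)\to0$ as $t\uparrow T$. Since $p$ is also bounded above, (9) gives $a(t)\to0$.

By Lemma 2(i), the function

$$
a(t)\exp\left(\int_0^t\frac{d\tau}{2p(\tau)^2}\right)
$$

is nonincreasing. It tends to zero as $t\uparrow T$, because the integral is at most $2J_0^2T$. Hence $a\ge0$ throughout $[0,T)$. Lemma 2(ii) then gives $q(t)\ge q(0)>0$, which contradicts $q(t)\to0$. Therefore $T=\infty$. ■

## V. Conclusion

For the SISO example of [6], global convergence of the policy gradient flow follows from two elementary facts. First, the optimality gap is a convex sum of squares divided by an affine function, which makes the distance to the optimum decay exponentially. Second, a trajectory could leave the feasible set only through the origin and only while $a\ge0$, but in that region the stability quantity $q$ cannot decrease. Both facts use the explicit cost of this example, and we make no claim for other plants or other policy parameterizations.
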